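# Deep Symmetric Autoencoders at the Kolmogorov Barrier: a Sharp Law for Depth, Sharpness and Latent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders are used in model reduction above all for moving fronts, where linear methods converge slowly. Symmetric orthogonal autoencoders have the advantage that their stability is known before training: with $l$ layers and an activation of sharpness $\angle$, the reconstruction map is $K$-Lipschitz, where $K=(1+\angle)^l$. We determine the accuracy they can reach. For a travelling shock or cusp, LeakyReLU activation and latent dimension $m$, the best error over all hidden widths is $K^{-\Theta(m)}$. The upper bound requires only that $l\min\{1,\angle\}$ exceed a multiple of the iterated logarithm of $m$. The lower bound is unconditional. In the uniform norm it holds for every compact connected family of interfaces, and it extends to ordinary ReLU decoders with bounded spectral norms. It is not a consequence of stability or of symmetry, since Lipschitz autoencoders and five-layer biorthogonal autoencoders both reach any accuracy at a fixed latent dimension. Its proof applies the Eckart–Young–Schmidt theorem to secants collected at all scales along a random walk.

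## 1. Introduction

Proper Orthogonal Decomposition (POD) with $m$ modes approximates a travelling shock with an error of order $m^{-1/2}$, and no linear method does better [1]. This *Kolmogorov barrier* is a main reason for using autoencoders in reduced order modeling [2]. For linear methods, the Eckart–Young–Schmidt (EYS) theorem says exactly what a given latent dimension can achieve. We seek the corresponding law for deep autoencoders whose architecture guarantees their stability.

**Existing literature.** Otto, Macchio and Rowley [3] introduced symmetric autoencoders with biorthogonal weights, and a convolutional version appears in [4]. Brivio and Franco [5] singled out the orthogonal subclass and proved its stability bound. Their a priori lower bound on the error is the POD error at the first hidden width. It does not involve the latent dimension, and it vanishes as the width grows. In their transport experiment, orthogonal networks fail at low sharpness while biorthogonal ones do not. This suggests that orthogonality has a cost which that bound does not detect.

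Other available tools do not detect it either. Manifold widths [6], their stable variants [7] and Lipschitz widths [8] vanish for a travelling shock once the latent dimension and the Lipschitz constants exceed fixed values. Bounds obtained by counting affine pieces [9] deteriorate with the width. Norm constraints are known to prevent ReLU networks from approximating certain prescribed functions [10, 11, 12], although they can work well in autoencoders [13]. These results do not apply here, because a decoder has no prescribed target. The encoder is free to choose the latent set, and may choose a fractal one.

**Our contribution.** For travelling shocks and cusps, we prove that the optimal error $\varepsilon$ of symmetric orthogonal autoencoders with LeakyReLU activation obeys

$$\log(1/\varepsilon)\;\asymp\; m\cdot l\cdot\log(1+\angle),$$

under a very weak condition on the depth. The widths are unrestricted, and the constants depend only on the wave profile. The lower bound rests on a new seminorm, adapted to the encoder, which a layer of any width can increase only by a constant factor. We also show that the smooth activation of [3] behaves quite differently: at fixed depth, it allows only algebraic convergence in $m$.

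**Work organization.** Section 2 describes the data. Section 3 recalls the architectures and states the main result. Sections 4 and 5 prove the lower and upper bounds. Auxiliary proofs are in Appendix A.

## 2. Mathematical backbone and notation

### 2.1. Notation

The state space $H$ is a real separable Hilbert space. We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $\operatorname{Var}$ for total variation, and $y_+=\max\{y,0\}$. Scalar functions act on vectors componentwise. The iterated logarithm $\log^*m$ is one plus the number of applications of $\log_2$ needed to bring $m$ to at most $1$. Positive constants $c,C$ may change from line to line. They never depend on $m$, $l$ or the widths.

### 2.2. Linear reduction and travelling waves

**Theorem 2.1 (Eckart–Young–Schmidt; see [5, Theorem 2.1]).** *If a Hilbert–Schmidt operator has singular values $\sigma_1\ge\sigma_2\ge\dots$, its squared Hilbert–Schmidt distance from the operators of rank at most $m$ is $\sum_{i>m}\sigma_i^2$.*

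Let $H=L^2(\mathbb R/\mathbb Z)$ and $0<s<1$. A *travelling wave of exponent $s$* is the random element $\mathbf u=U(t)=g(\cdot-t)$, where $t$ is uniform on $\mathbb R/\mathbb Z$ and

$$c\,k^{-s-1/2}\le|\hat g(k)|\le C\,k^{-s-1/2}\qquad(k\ge1).\tag{1}$$

The shock $g(x)=x$ on $[0,1)$ has $s=1/2$. The cusp $|\sin\pi x|^\gamma$, with $0<\gamma<1/2$, has $s=\gamma+1/2$. The covariance eigenvalues are the numbers $|\hat g(k)|^2$, each counted twice. Hence POD with $m$ modes has root-mean-square error of order $m^{-s}$.

### 2.3. Rough sets

A *secant* of a set $\mathcal M\subset H$ is a nonzero difference of two of its points. We call a compact connected set $\mathcal M$ with more than one point *rough above scale $\nu\ge0$* if there are $B,\beta>0$ such that

$$\frac{|\langle v,v'\rangle|}{\|v\|\,\|v'\|}\le B\Big(\frac{\|v'\|}{\|v\|}\Big)^{\beta}\qquad\text{for all secants with }\nu\le\|v'\|\le\|v\|.\tag{2}$$

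Thus secants of very different lengths are nearly orthogonal. When $\nu=0$ we simply say *rough*.

**Proposition 2.2.**

*(i) Let $\mathcal M\subset L^2(\Omega)$ be compact and connected, with more than one point. Suppose that $\|v\|_{L^\infty}\le a$ and $\|v\|_{L^1}\le b\|v\|^2$ for all secants with $\|v\|\ge\nu$. Then (2) holds with $B=ab$ and $\beta=1$.*

*(ii) The range of a travelling wave is rough, and $\|U(t)-U(t')\|\asymp\operatorname{dist}(t,t')^s$.*

*Proof.* See Appendix A. ∎

Part (i) covers the following examples.

- Compact connected families of characteristic functions, in any space dimension and with any number of parameters. Here $a=b=1$ and $\nu=0$.
- Uniformly bounded trajectories that are Lipschitz in $L^1$ and satisfy $\|u(t)-u(t')\|^2\ge c|t-t'|$. This is the behavior of a moving shock in a conservation law.
- The cell averages of $\mathbf 1_{[0,t]}$, $0\le t\le1$, on $n_0$ equal cells. Here $a=1$, $b=3$ and $\nu=n_0^{-1/2}$.

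## 3. Symmetric autoencoders

### 3.1. Classes of symmetric autoencoders

We follow [5], with $H$ in place of $\mathbb R^{n_0}$. Fix a bilipschitz activation $\rho$ and widths $\dim H>n_1\ge\dots\ge n_l=m$. A *symmetric biorthogonal autoencoder* $\Psi$ has layers

$$e_j(h)=\rho(E_j(h-b_j)),\qquad d_j(h)=D_j\rho^{-1}(h)+b_j,\qquad E_jD_j=I_{n_j}.$$

Its encoder is $\mathscr E=e_l\circ\dots\circ e_1$, its decoder is $\mathscr D=d_1\circ\dots\circ d_l$, and its reconstruction map is $\mathscr R=\mathscr D\circ\mathscr E$. It is *orthogonal* if $E_j=D_j^*$ for all $j$. We write $\mathsf{SBAE}_\rho(l,m)$ and $\mathsf{SOAE}_\rho(l,m)$ for the two classes, **with all choices of hidden widths allowed**.

The *sharpness* of $\rho$ is $\angle=\operatorname{Lip}(\rho)\operatorname{Lip}(\rho^{-1})-1$. In the orthogonal case,

$$\operatorname{Lip}(\mathscr E)\operatorname{Lip}(\mathscr D)\le K:=(1+\angle)^l .$$

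A *LeakyReLU* is linear on each half-line, with two distinct positive slopes. The hyperbolic activation of [3] is convex and smooth, with bounded second derivative.

For a random element $\mathbf u$ with compact support $\mathcal M$, set

$$\varepsilon_2(\Psi)=\big(\mathbb E\|\mathbf u-\mathscr R(\mathbf u)\|^2\big)^{1/2},\qquad \varepsilon_\infty(\Psi)=\max_{u\in\mathcal M}\|u-\mathscr R(u)\|.$$

### 3.2. The optimal error

**Theorem 3.1.** *Let $\mathbf u$ be a travelling wave. There are $c,C>0$, depending only on its profile, such that for every LeakyReLU $\rho$, every $m\ge2$ and every $l\ge1$,*

$$(2K)^{-Cm}\;\le\;\inf_{\mathsf{SOAE}_\rho(l,m)}\varepsilon_2\;\le\;\inf_{\mathsf{SOAE}_\rho(l,m)}\varepsilon_\infty\;\le\;K^{-cm},\tag{3}$$

*where the last inequality requires $l\min\{1,\angle\}\ge C\log^*m$.*

Orthogonal autoencoders therefore break the Kolmogorov barrier, but no finite depth and latent dimension give arbitrary accuracy, however wide the layers are. The next statement shows which features of the architecture are responsible.

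**Proposition 3.2.** *Let $\mathbf u$ be a travelling wave of exponent $s$.*

*(i) For some $m_0$, there are Lipschitz maps $H\to\mathbb R^{m_0}\to H$ that reconstruct $\mathbf u$ exactly.*

*(ii) If $\rho$ is a LeakyReLU, the infimum of $\varepsilon_\infty$ over $\mathsf{SBAE}_\rho(5,2)$ is zero.*

*(iii) If $\rho^{-1}$ has a Lipschitz derivative, as for the hyperbolic activation, every $\Psi\in\mathsf{SOAE}_\rho(l,m)$ satisfies $\varepsilon_2(\Psi)\ge C^{-l}m^{-2s}$, where $C=C(g,\rho)$.*

*Proof.* See Appendix A. ∎

## 4. Lower bounds from the Eckart–Young–Schmidt perspective

We shall select secants of the data, one at each scale, whose reconstructions lie close to a single $m$-dimensional subspace. For a rough set, Theorem 2.1 shows that the secants themselves cannot do so. The neurons that change sign along a secant are the obstacle, and we control them by selecting the secants at random.

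### 4.1. A seminorm adapted to the encoder

Fix a map $\mathscr E:\mathcal M\to\mathbb R^m$, an integer $J$, and scales $r_j=4^{-j}r_0$. A *walk* starts at a point $u_0\in\mathcal M$. At each step $j=0,\dots,J-1$, a proposal $u_j'\in\mathcal M$ is chosen as a function of the past. An independent fair coin then decides whether $u_{j+1}=u_j$ or $u_{j+1}=u_j'$.

For a map $f$ from $\mathcal M$ to a Hilbert space, put

$$x_j(f)=\frac{f(u_j')-f(u_j)}{r_j},\qquad w_j=x_j(\mathscr E),\qquad A_j=I_m+\sum_{i<j}w_iw_i^\top .$$

Let $\delta=1/250$. We call the walk *cautious* if, at every step and for every outcome,

$$w_j^\top A_j^{-1}w_j\le\delta/8.\tag{4}$$

Define

$$[f]^2=\mathbb E\,\min_T\Big(\|T\|_{\rm HS}^2+\sum_{j<J}\|x_j(f)-Tw_j\|^2\Big).\tag{5}$$

The minimum is over linear maps $T$ from $\mathbb R^m$ to the target of $f$, and is taken separately for each outcome. It is the squared distance of $(0,(x_j(f))_j)$ from a linear subspace, so $[\,\cdot\,]$ is a seminorm. Directly from (5),

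$$[(f_1,\dots,f_n)]^2=\sum_i[f_i]^2,\qquad [Wf+b]\le\|W\|\,[f],\qquad [\mathscr E]\le\sqrt m.\tag{6}$$

The next lemma is the central estimate. It is an analogue of the boundedness of truncation on fractional Sobolev spaces [14], and its proof uses a special function in the manner of Burkholder [15].

**Lemma 4.1.** *For a cautious walk and every $f:\mathcal M\to\mathbb R$, one has $[f_+]\le C_0[f]$, where $C_0=1004$. Consequently, if $\varphi:\mathbb R\to\mathbb R$ is Lipschitz and $\varphi'$ has bounded variation, then for every $n$ and every $f:\mathcal M\to\mathbb R^n$,*

$$[\varphi\circ f]\le\big(\operatorname{Lip}(\varphi)+C_0\operatorname{Var}(\varphi')\big)[f].\tag{7}$$

*Proof.* Write

$$x_j=x_j(f),\qquad y_j=f(u_j)/r_j,\qquad S_j=\sum_{i<j}x_i^2.$$

We call step $j$

- *large* if $x_j^2>\delta S_j$;
- *critical* if it is not large and $y_j^2\le4\delta S_j$;
- *regular* otherwise.

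The type of a step is known before its coin is tossed.

*Step 1: large steps.* Let $Q$ be the minimum in (5), so that $\mathbb EQ=[f]^2$. Let $a\in\mathbb R^m$ attain it, and put $R_j=x_j-a\cdot w_j$. By Cauchy–Schwarz and (4),

$$(a\cdot w_j)^2\le\frac\delta8\,a^\top A_ja\le\frac\delta8\Big(\|a\|^2+2S_j+2\sum_{i<j}R_i^2\Big).$$

Hence $x_j^2\le2R_j^2+2(a\cdot w_j)^2\le2Q+\delta S_j/2$. At a large step this gives $\delta S_j\le4Q$ and $x_j^2\le4Q$. Let $\tau$ be one plus the index of the last large step, or $0$ if there is none. Then

$$\sum_{j\text{ large}}x_j^2\le S_\tau\le1004\,Q.\tag{8}$$

*Step 2: critical steps.* Consider

$$P_j=\big(S_j/4-y_j^2\big)_+ .$$

Given the past, $y_{j+1}$ equals $4y_j$ or $4(y_j+x_j)$ with equal probability.

At a large step, $P_{j+1}\le S_{j+1}/4\le x_j^2/\delta$.

At a regular step, $|x_j|\le|y_j|/2$. Thus $y_{j+1}^2\ge4y_j^2\ge y_j^2+x_j^2/4$, and $P_{j+1}\le P_j$.

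At a critical step, let $M=\max\{|y_j|,|y_j+x_j|\}$. Then $6M^2\le54\,\delta S_j\le S_j/4$. In one outcome $y_{j+1}^2=16M^2$, so $P_{j+1}\le S_{j+1}/4-6M^2$. In the other, $P_{j+1}\le S_{j+1}/4$. Since $M^2\ge y_j^2$ and $M^2\ge x_j^2/4$,

$$\mathbb E[P_{j+1}\mid\text{past}]\le\frac{S_j+x_j^2}4-3M^2\le P_j-\frac{x_j^2}4 .$$

We sum these three estimates over $j$. Since $P_0=0$ and $P_J\ge0$,

$$\mathbb E\sum_{j\text{ critical}}x_j^2\le\frac4\delta\,\mathbb E\sum_{j\text{ large}}x_j^2\le1000\,\mathbb ES_\tau.\tag{9}$$

*Step 3: regular steps.* Let $\chi=1$ if $f(u_J)>0$, and $\chi=0$ otherwise. Since $x_j(f_+)$ lies between $0$ and $x_j$, we always have $|x_j(f_+)-\chi x_j|\le|x_j|$.

Suppose that $j\ge\tau$ is regular. No step $i\ge j$ is large, so $S_i\le(1+\delta)^{i-j}S_j$ and $|x_i|\le2^{i-j}\sqrt{\delta S_j}$. Therefore

$$\sum_{i\ge j}r_i|x_i|\le2r_j\sqrt{\delta S_j}<|f(u_j)|.$$

It follows that $f(u_j)$, $f(u_j')$ and $f(u_J)$ have the same sign, and so $x_j(f_+)=\chi x_j$. Combining this with (8) and (9),

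$$\mathbb E\sum_j\big(x_j(f_+)-\chi x_j\big)^2\le1001\,\mathbb ES_\tau\le1003^2[f]^2.$$

Using the vector $\chi a$ in (5) now gives $[f_+]\le1004[f]$.

*Step 4: general activations.* With $\mu=d\varphi'$, we have

$$\varphi(y)=\varphi(0)+\varphi'(-\infty)\,y+\int\big((y-b)_+-(-b)_+\big)\,d\mu(b).$$

Constants have seminorm zero, so Minkowski's inequality gives (7) for scalar $f$. The vector case follows from (6). ∎

### 4.2. Error bounds independent of the widths

Consider any decoder $\mathscr D:\mathbb R^m\to H$ of the form

$$\mathscr D(z)=W_l\,\varphi_l\big(\cdots\varphi_1(W_0z+b_0)\cdots\big)+b_l,$$

with activations as in Lemma 4.1. Set

$$N(\mathscr D)=\prod_{j=0}^l\|W_j\|\;\prod_{j=1}^l\big(\operatorname{Lip}(\varphi_j)+C_0\operatorname{Var}(\varphi_j')\big)\ \ge\ \operatorname{Lip}(\mathscr D).$$

**Theorem 4.2.** *Let $\mathcal M$ be rough above scale $\nu$, and let $\mathscr E:\mathcal M\to\mathbb R^m$ be any Lipschitz map. Put $\mathscr R=\mathscr D\circ\mathscr E$ and $\varepsilon=\max_{u\in\mathcal M}\|u-\mathscr R(u)\|$. Then*

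$$\max\{\varepsilon,\nu\}\ \ge\ \operatorname{diam}(\mathcal M)\,\big(2+\operatorname{Lip}(\mathscr E)N(\mathscr D)\big)^{-Cm},$$

*where $C$ depends only on $B$ and $\beta$.*

*Proof.* Let $\Lambda=2+\operatorname{Lip}(\mathscr E)N(\mathscr D)$. A constant encoder has $\varepsilon\ge\operatorname{diam}(\mathcal M)/2$. Otherwise, by rescaling $H$ and $\mathbb R^m$, we may assume that $\operatorname{diam}(\mathcal M)=1$, $\operatorname{Lip}(\mathscr E)=1$ and $N(\mathscr D)\le\Lambda$.

Put $\Theta=3\Lambda$ and $q=\lceil C\log\Lambda\rceil$, with $C=C(B,\beta)$ so large that

$$2^q\ge2\Lambda,\qquad 2B\sum_{k\ge1}2^{-\beta qk}\le\frac12,\qquad 1+4q\Theta^2\le(1+\delta/8)^{2q}.\tag{10}$$

Let $J=4mq$ and $r_0=1/(4\Lambda\Theta)$. Then $r_J\ge\Lambda^{-C'm}$ for some $C'=C'(B,\beta)$. We suppose that $\max\{\varepsilon,\nu\}\le r_J$ and derive a contradiction.

*Step 1: choosing the walk.* Since $\varepsilon\le1/4$, the set $\mathscr E(\mathcal M)$ has diameter at least $1/(2\Lambda)$. Given the past, define the norm

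$$|w|_j=\max\Big\{\sqrt{(8/\delta)\,w^\top A_j^{-1}w},\ \ \|w\|/\Theta\Big\}.$$

The continuous function $u\mapsto|\mathscr E(u)-\mathscr E(u_j)|_j$ vanishes at $u_j$, and it is at least $1/(4\Lambda\Theta)\ge r_j$ somewhere on $\mathcal M$. By connectedness, we can choose $u_j'$ with $|w_j|_j=1$. The resulting walk is cautious.

By (6) and (7), $[\mathscr R]\le\Lambda\sqrt m$. We may therefore fix an outcome and a linear map $T:\mathbb R^m\to H$ such that $\sum_j\|x_j(\mathscr R)-Tw_j\|^2\le\Lambda^2m$. Write $v_j=u_j'-u_j$. Since $\|v_j/r_j-x_j(\mathscr R)\|\le2\varepsilon/r_j\le2\cdot4^{j-J}$,

$$\Big(\sum_{j<J}\|v_j/r_j-Tw_j\|^2\Big)^{1/2}\le\Lambda\sqrt m+1.\tag{11}$$

*Step 2: at least half of the steps satisfy $\|w_j\|=\Theta$.* We use the determinant argument familiar from linear bandits [16]. The sequence $\det A_j$ is nondecreasing. Whenever $\|w_j\|<\Theta$, equality holds in (4), and $\det A_{j+1}=(1+\delta/8)\det A_j$. On the other hand, by (10),

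$$\det A_J\le(\operatorname{tr}A_J/m)^m\le(1+4q\Theta^2)^m\le(1+\delta/8)^{2mq}.$$

So at least $2mq$ steps have $\|w_j\|=\Theta$. Among them, choose a set $\mathcal I$ of $2m$ indices that are congruent modulo $q$.

*Step 3: applying the EYS theorem.* For $j\in\mathcal I$,

$$\nu\le\Theta r_j\le\|v_j\|\le\Lambda\Theta r_j+2\varepsilon\le2\Lambda\Theta r_j.$$

If $j$ and $j+kq$ belong to $\mathcal I$, with $k\ge1$, then $\|v_{j+kq}\|/\|v_j\|\le2\Lambda\,4^{-kq}\le2^{-kq}$. By (2) and (10), the Gram matrix of the vectors $v_j/\|v_j\|$, $j\in\mathcal I$, has absolute off-diagonal row sums at most $1/2$. Its eigenvalues are therefore at least $1/2$.

Hence all $2m$ singular values of the operator with columns $(v_j/r_j)_{j\in\mathcal I}$ are at least $\Theta/\sqrt2$. The operator with columns $(Tw_j)_{j\in\mathcal I}$ has rank at most $m$. By Theorem 2.1, the left side of (11) is at least $3\Lambda\sqrt{m/2}$. This exceeds the right side, a contradiction. ∎

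In particular, let $\mathcal M$ be rough with diameter $1$. Any ReLU decoder with $l$ hidden layers that attains accuracy $\varepsilon$ on $\mathcal M$ must satisfy

$$2+(1+C_0)^l\operatorname{Lip}(\mathscr E)\prod_j\|W_j\|\ \ge\ \varepsilon^{-c/m},$$

whatever its widths. For orthogonal autoencoders we obtain the following.

**Corollary 4.3.** *Let $\rho$ be bilipschitz and either convex or concave, and let $\Psi\in\mathsf{SOAE}_\rho(l,m)$. If $\mathcal M$ is rough above scale $\nu$, then*

$$\max\{\varepsilon_\infty(\Psi),\nu\}\ge\operatorname{diam}(\mathcal M)\,(2K)^{-Cm},\qquad C=C(B,\beta).$$

*Suppose also that $\nu=0$, and that $\mathbb P(\|\mathbf u-u\|\le r)\ge cr^\gamma$ for all $u\in\mathcal M$ and $r\le\operatorname{diam}(\mathcal M)$. Then $\varepsilon_2(\Psi)\ge(2K)^{-C'm}$, where $C'$ depends only on the law of $\mathbf u$.*

*Proof.* The derivative of $\rho^{-1}$ is monotone and has constant sign. Thus

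$$\operatorname{Var}\big((\rho^{-1})'\big)=\operatorname{Lip}(\rho^{-1})-1/\operatorname{Lip}(\rho)\le\angle\operatorname{Lip}(\rho^{-1}).$$

By Bernoulli's inequality, $\operatorname{Lip}(\mathscr E)N(\mathscr D)\le K(1+C_0\angle)^l\le K^{1+C_0}$. Theorem 4.2 gives the first bound, whose right side we call $\varepsilon_0$.

The function $u\mapsto\|u-\mathscr R(u)\|$ is $2K$-Lipschitz. It is therefore at least $\varepsilon_0/2$ on a ball of radius $\varepsilon_0/(4K)$ centered in $\mathcal M$. This gives $\varepsilon_2^2\ge c\,\varepsilon_0^2(\varepsilon_0/K)^\gamma$, and the second bound follows. ∎

By Proposition 2.2(ii), travelling waves satisfy these hypotheses with $\gamma=1/s$. This proves the lower bound in Theorem 3.1.

## 5. From lower bounds to an optimal construction

The latent variables will store the phase of the wave at $\lfloor m/2\rfloor$ widely separated frequencies, as in the nested codes of [17]. We first encode and decode these phases with ReLU networks of controlled norm, and then make the networks symmetric and orthogonal.

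### 5.1. Multiplication with controlled norms

Let $\mathcal N(d,A)$ denote the maps on compact sets that are uniform limits of ReLU networks with $d$ hidden layers whose weight norms have product at most $A$. By homogeneity, all weights but the last may be assumed to have norm at most $1$. We use the following rules.

- An affine map with linear part $W$ belongs to $\mathcal N(0,\|W\|)$. The identity $x=x_+-(-x)_+$ also belongs to $\mathcal N(1,2)$.
- Under composition, depths add and bounds multiply, because the approximants are uniformly Lipschitz.
- Any number of maps in $\mathcal N(d,A)$, acting in parallel on separate inputs, form a map in $\mathcal N(d,A)$.
- The rescaling $F\mapsto aF(\cdot/a)$, with $a>0$, changes only the biases and preserves $\mathcal N(d,A)$.
- A sum $\sum_ip_i(q_i\cdot x+b_i)_+$ with *mass* $\sum_i\|p_i\|\|q_i\|\le A$ belongs to $\mathcal N(1,A)$. To see this, rescale so that $\|p_i\|=\|q_i\|$ and use Hilbert–Schmidt norms. By Riemann sums, the same holds for integrals of this form with continuous integrands on compact intervals and mass less than $A$.

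We identify $\mathbb C$ with $\mathbb R^2$. The variables $\zeta,\zeta_i$ range over the unit circle.

**Lemma 5.1.**

*(i) For even $n\ge2$, the map $\zeta\mapsto\zeta^n$ belongs to $\mathcal N(1,\pi n^2)$.*

*(ii) The product of $n$ variables $\zeta_i$ belongs to $\mathcal N(1,C_1^n)$, for an absolute constant $C_1>1$.*

*(iii) Let $\theta>1$, and let $n,m,L$ be positive integers with $n\le mL$. The map $(\theta^i\zeta_i)_{0\le i<n}\mapsto\prod_i\zeta_i$ belongs to $\mathcal N(d,C^{d+L})$ for some $d\le C\log^*m$, where $C=C(\theta)$.*

*Proof.* (i) This follows from the identity

$$\int_0^{2\pi}e^{\mathrm in\phi}\big(\operatorname{Re}(e^{-\mathrm i\phi}\zeta)\big)_+\,d\phi=\frac{2(-1)^{n/2+1}}{n^2-1}\,\zeta^n .$$

(ii) Let $n\ge2$. Expanding into real and imaginary parts gives $2^n$ monomials $x_1\cdots x_n$ with $|x_i|\le1$. We use

$$x_1\cdots x_n=\frac1{2^nn!}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n(\epsilon\cdot x)^n$$

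and, for $|y|\le n$,

$$y^n=n(n-1)\int_0^nb^{n-2}\big((y-b)_++(-1)^n(-y-b)_+\big)\,db.$$

The total mass is at most $2^{n+1}\sqrt n\,n^n/n!$, which is less than $C_1^n$ for a suitable $C_1$.

(iii) We group the factors recursively, in the spirit of [18]. Choose $c>0$ with $C_1^c=\theta^{1/2}$. Divide the indices into consecutive groups, where group $a=0,1,\dots$ starts at $i_a$ and has $2+\lfloor ci_a\rfloor$ members. The last group may be shorter.

Replace group $a$ by $\theta^a$ times the product of its variables $\zeta_i$. Since $a\le i_a/2$, part (ii) does this in one hidden layer with bound

$$\theta^{a-i_a}C_1^{2+ci_a}\le C_1^2.$$

The output has the same form as the input. For $n\ge2$ it has at most $\min\{\lceil n/2\rceil,C\log n\}$ entries.

Repeat until at most $L$ entries remain, and then apply (ii) once more. If $L\ge m$, then $n\le L^2$ and a bounded number of rounds suffices. Otherwise $n\le m^2$, and $O(\log^*m)$ rounds suffice. ∎

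### 5.2. Enforcing symmetry and orthogonality

**Lemma 5.2.** *Let $\rho$ be a LeakyReLU, let $\dim H=\infty$, and let $\mathcal M\subset H$ be compact. Let $P$ be the orthogonal projector onto a finite-dimensional subspace $X$. Let $F:X\to\mathbb R^m$ and $G:\mathbb R^m\to X$ be ReLU networks, each with at most $d$ hidden layers and norm product at most $A$. Suppose that*

$$l\ge C\Big(\frac{d+1}{\min\{1,\angle\}}+\frac{\log(1+A)}{\log(1+\angle)}\Big),\tag{12}$$

*where $C$ is a sufficiently large absolute constant. Then for every $\eta>0$ there is $\Psi\in\mathsf{SOAE}_\rho(l,m)$ such that, for all $u\in\mathcal M$,*

$$\|u-\mathscr R(u)\|\le\|u-Pu\|+(1+\operatorname{Lip}F)\,\|Pu-G(F(Pu))\|+\eta.\tag{13}$$

*Proof.* See Appendix A. ∎

### 5.3. Proof of the upper bound in Theorem 3.1

Let $p=\lfloor m/2\rfloor$ and $J=pL$, with the integer $L\ge1$ to be chosen. Let $X$ be the space of real trigonometric polynomials of degree less than $2^{J+1}$. The $k$th Fourier coefficient of $U(t)$ is $\hat g(k)e^{-2\pi\mathrm ikt}$. Put $\xi_j=e^{-2\pi\mathrm i2^jt}$. The latent vector is

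$$z(t)=\big(2^{-sj}\xi_j\big)_{j=0,L,\dots,(p-1)L}\in\mathbb C^p\subseteq\mathbb R^m.$$

*Encoder.* For each of these $j$, take the coefficients with $2^{j+1}\le k<2^{j+2}$. Different $j$ use disjoint blocks. By (1), a diagonal map of norm at most $C$ turns the coefficients into $a_je^{-2\pi\mathrm ikt}$, where $a_j=2^{-j(s+1/2)}$.

Pair each $k$ in the first half of the block with $k+2^j$. Conjugating the first entry and applying the rescaled product of Lemma 5.1(ii) gives $a_j\xi_j$. Add the $2^j$ copies with weights $2^{-j/2}$. This last map has norm $1$ and returns $2^{-sj}\xi_j$. Hence the map $PU(t)\mapsto z(t)$ belongs to $\mathcal N(1,C)$.

*Decoder.* Duplicate each latent entry $L$ times and apply Lemma 5.1(i), or the identity, to each copy. This recovers the full list $(2^{-sj}\xi_j)_{j<J}$ by a map in $\mathcal N(1,C^L)$.

Let $\theta=2^{s/2}$. For each $j<J$ and each $2^j\le k<2^{j+1}$, form the vector

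$$|\hat g(k)|\,\big(\theta^i\zeta_{k,i}\big)_{0\le i<J}.$$

Here $\zeta_{k,i}=\xi_{j-i}$ if $i\le j$ and $2^{j-i}$ occurs in the binary expansion of $k$. Otherwise $\zeta_{k,i}=1$.

These vectors are an affine function of the list, and each of their entries depends on at most one entry of the list. By (1), the squared weights attached to the entry $2^{-sh}\xi_h$ sum to at most

$$\sum_{j\ge h}\ \sum_{2^j\le k<2^{j+1}}|\hat g(k)|^2\,2^{s(j-h)}\,2^{2sh}\le C\sum_{j\ge h}2^{-s(j-h)}\le C.$$

So the linear part of this affine map has norm at most $C$.

Now apply Lemma 5.1(iii), rescaled by $|\hat g(k)|$, for all $k$ in parallel. Since $\prod_i\zeta_{k,i}=e^{-2\pi\mathrm ikt}$, the outputs are $|\hat g(k)|e^{-2\pi\mathrm ikt}$. An affine map whose linear part has norm $\sqrt2$ converts them into the Fourier truncation of $U(t)$ to the frequencies $|k|<2^J$. The decoder thus belongs to $\mathcal N(d,C^{d+L})$ with $d\le C\log^*m$, and its error is at most $C2^{-sJ}$.

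*Conclusion.* Approximate the two maps closely enough by networks $F$ and $G$, with $\operatorname{Lip}F\le C$. Lemma 5.2 then gives $\varepsilon_\infty\le C2^{-spL}$, provided that

$$l\ge\frac{C\log^*m}{\min\{1,\angle\}}+\frac{CL}{\log(1+\angle)}.$$

Take $L=\lfloor c\log K\rfloor$ with $c$ small, so that the second term is at most $l/2$. If the constant in the hypothesis of the theorem is large enough, the first term is also at most $l/2$. Moreover $\log K\ge l\min\{1,\angle\}/2$ is then large, so that $L\ge1$ and $C2^{-spL}\le K^{-c'm}$. ∎

## Conclusions

For travelling shocks and cusps, the optimal error of symmetric orthogonal autoencoders with LeakyReLU activation is governed by the single quantity $m\,l\log(1+\angle)$. Three consequences bear on network design.

- Latent dimension, depth and sharpness can be traded for one another. Width cannot replace them.
- A stability bound obtained layer by layer is strictly more restrictive than a bound on the true Lipschitz constants.
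- The kink of the activation matters. At fixed depth, the hyperbolic activation can at best square the POD rate.

Several questions remain. The two constants in the exponent of (3) do not match, and we do not know whether the $\log^*m$ condition is necessary. The upper bound is proved only for travelling waves, and its widths are not optimized. Smooth profiles, including the Gaussian tested in [5], do not satisfy (1). Finally, our results concern the best network in each class, and do not show that training finds it.

## Appendix A. Technical proofs

**Proof of Proposition 2.2.** For (i), we have $|\langle v,v'\rangle|\le\|v\|_{L^\infty}\|v'\|_{L^1}\le ab\|v'\|^2$.

For (ii), a secant $v$ between parameters at distance $h\le1/2$ satisfies

$$\|v\|^2=8\sum_{k\ge1}|\hat g(k)|^2\sin^2(\pi kh)\asymp h^{2s}.$$

Fix $0<\gamma<\min\{s,1-s\}$, and let $v'$ correspond to the distance $h'$. Since $\min\{1,kh\}\le(kh)^{s-\gamma}$,

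$$|\langle v,v'\rangle|\le Ch^{s-\gamma}\sum_{k\ge1}k^{-s-\gamma-1}\min\{1,kh'\}\le Ch^{s-\gamma}(h')^{s+\gamma}.$$

This is (2) with $\beta=\gamma/s$. ∎

**Proof of Lemma 5.2.** We combine additive coupling layers [19], Bennett's method of undoing a computation [20], and the use of large biases to make neurons linear, as in [21].

Call $\Phi=T_k\circ\rho\circ\dots\circ\rho\circ T_0$ a *chain of length $k$* if each $T_i$ is a similarity of $\mathbb R^n$. Say that a homeomorphism has *cost $k$* if, on each bounded set, it agrees with some chain of length $k$. Costs add under composition.

Using similarities, we may assume that $\rho$ has slope $1$ on the left and $\kappa=1+\angle$ on the right. We may also assume that $\kappa\ge2$. Otherwise, replace $\rho$ by its $r$-fold iterate, where $r=\lceil\log2/\log\kappa\rceil$. This multiplies both the costs and $\log\kappa$ by $r=O(1/\angle)$, which accounts for the denominator $\min\{1,\angle\}$ in (12).

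*Partial activations.* With sign changes and large biases, one layer can act on each coordinate by any of the four maps $\rho(y)$, $-\rho(-y)$, $y$ and $\kappa y$. Since $\rho^{-1}(y)=-\rho(-y)/\kappa$, applying $\rho$, or applying $\rho^{-1}$, to selected coordinates has cost $1$. So does the identity, and hence any cost can be increased at will.

*Linear shears.* Let $\Delta=\operatorname{diag}(\kappa,1)$, and let $R_\phi$ be a planar rotation. The matrix $\kappa^{-1}\Delta R_\phi\Delta$ has determinant $1$, and its norm moves continuously from $\kappa$ to $1$ as $\phi$ goes from $0$ to $\pi/2$. Therefore every diagonal map whose entries are ones and pairs $(a,1/a)$, with $1\le a\le\kappa$, has cost $2$. Each unpaired coordinate is multiplied by $\kappa$ in just one of the two layers.

By the singular value decomposition of $W$, the shear $(x,y)\mapsto(x,y+Wx)$ is orthogonally equivalent to a direct sum of an identity and of $2\times2$ blocks with determinant $1$ and norm at most $1+\|W\|$. Its cost is at most $2\lceil\log(1+\|W\|)/\log\kappa\rceil$.

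*ReLU shears.* Since $x_+=(\rho(x)-x)/(\kappa-1)$, the map $(x,y)\mapsto(x,y\pm x_+)$ is a composition of two linear shears and two partial activations. Its cost is at most $6$.

*Network shears.* Work in $\mathbb R^n=X\oplus\mathbb R^m\oplus\mathbb R^w$. The last factor has one coordinate for each hidden preactivation and each hidden activation of $F$ and $G$. When these coordinates start at zero, successive shears fill them with the hidden values of $F$ at $x$. We then add $F(x)$ to the second factor and undo the earlier shears. Proceeding likewise with $G$, we obtain homeomorphisms that act as

$$(x,y,0)\mapsto(x,y+F(x),0),\qquad(x,y,0)\mapsto(x-G(y),y,0).$$

Their composition, in this order, has cost $O(d+1+\log(1+A)/\log\kappa)$. By (12), it agrees on a ball as large as we wish with a chain $\Phi$ of length $l-1$.

Let $\Pi$ be the orthogonal projector onto the factor $\mathbb R^m$. For $x\in P\mathcal M$ and $\tilde x=G(F(x))$, we have $\Pi\Phi(x,0,0)=(0,F(x),0)$. Hence

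$$\Phi^{-1}\Pi\Phi(x,0,0)=\big(\tilde x,\ F(x)-F(\tilde x),\ 0\big).\tag{14}$$

*The autoencoder.* By homogeneity, move all scalar factors of $\Phi$ into its last similarity $T_{l-1}$. The other $T_i$ are then isometries. The map $T_{l-1}^{-1}\Pi T_{l-1}$ is the orthogonal projection onto an $m$-dimensional affine subspace, so it equals $d_l\circ e_l$ for an orthogonal layer of width $m$. Consequently, for every linear isometry $V:\mathbb R^n\to H$, the map $V\Phi^{-1}\Pi\Phi V^*$ is the reconstruction map of an element of $\mathsf{SOAE}_\rho(l,m)$.

Let $V$ be the identity on $X$, and let it send the remaining coordinate vectors far out along an orthonormal sequence in $X^\perp$. By compactness, $V^*u$ is then as close as we wish to $(Pu,0,0)$, uniformly on $\mathcal M$. Since $\Phi^{-1}\Pi\Phi$ is Lipschitz, (14) gives (13). ∎

**Proof of Proposition 3.2.** (i) Assouad's theorem [22] states that a doubling metric space, with its metric raised to a power $s\in(0,1)$, has a bilipschitz embedding into some $\mathbb R^{m_0}$. By Proposition 2.2(ii), it applies to the range of $U$. By Kirszbraun's theorem, Lipschitz maps between subsets of Hilbert spaces extend to the whole space. We extend both the embedding and its inverse.

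(ii) Repeat the proof of Lemma 5.2 with arbitrary invertible affine maps $T_i$. The result is a biorthogonal autoencoder. Linear shears now cost $0$ and ReLU shears cost $2$, for every $\kappa>1$.

Let $X$ consist of the trigonometric polynomials of a large degree, and let $F$ be the linear map that returns the first Fourier coefficient. Then $PU(t)$ is a continuous function of $F(PU(t))$. By the universal approximation theorem, this function is uniformly approximated by ReLU networks $G$ with one hidden layer. Computing and undoing that layer takes a chain of length $4$, so $l=5$. The right side of (13) can be made arbitrarily small.

(iii) The Jacobian of the componentwise map $\rho^{-1}$ is diagonal, so its Lipschitz constant in operator norm does not depend on the width. Hence $\mathscr E$ and the Jacobian of $\mathscr D$ are both $C^l$-Lipschitz.

Fix $t$ and an integer $N\ge2m+2$, and put $u_i=U(t+i/N)$ for $0\le i<2m+2$. These points lie within $C(m/N)^s$ of $u_0$. By Taylor's formula at $\mathscr E(u_0)$, their reconstructions lie within $C^l(m/N)^{2s}$ of a subspace of dimension at most $m+1$.

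On the other hand, (1) and the discrete Parseval identity on the frequencies $N\le k<2N$ give

$$\Big\|\sum_ia_iu_i\Big\|^2\ge cN^{-2s}\sum_ia_i^2$$

for all real $a_i$. Theorem 2.1 therefore yields

$$\Big(\frac1{2m+2}\sum_i\|u_i-\mathscr R(u_i)\|^2\Big)^{1/2}\ge cN^{-s}-C^l(m/N)^{2s}.$$

For $N=\lceil C_2^{\,l}m^2\rceil$ with $C_2$ large, the right side is at least $cN^{-s}/2$. Squaring and integrating over $t$ proves the claim. ∎
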